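\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{REM}[THM]{Remark}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EXA}[THM]{Example}
\newcommand{\ol}{\overline}
\newcommand{\ool}[1]{\overline{\overline{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\piN}{\bm{\pi}^{(N)}}
\newcommand{\vw}{\bm{\varpi}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vL}{\bm{\Lambda}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vO}{\bm{O}}
\newcommand{\vP}{\bm{P}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vR}{\bm{R}}
\newcommand{\vT}{\bm{T}}
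\newcommand{\vU}{\bm{U}}
\newcommand{\vV}{\bm{V}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}

\title{\large\bf HIGHER-ORDER CONVERGENCE FORMULAS FOR THE TOTAL-VARIATION ERROR OF THE LEVEL-INCREMENT TRUNCATION OF M/G/1-TYPE MARKOV CHAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total-variation error in the stationary distribution of a stable M/G/1-type Markov chain when its level increments are truncated at $N$. The main result is a formula for this error in terms of the untruncated chain. If the $G$-matrix is aperiodic and the increments are light-tailed or in the class $\mathcal S^*$, the relative error of the formula decays geometrically in $N$. The class $\mathcal S^*$ includes Pareto, lognormal and heavy Weibull tails with finite mean. For an aperiodic $G$-matrix and subexponential integrated tails, we obtain a second-order expansion. It refines the first-order formula of Ouchi and Masuyama and shows that their constant must be doubled. We also give a formula with a quantitative remainder that needs neither aperiodicity nor a tail condition.
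\end{abstract}

\section{Introduction}\label{sec:intro}

Ramaswami's recursion \cite{Rama88} for the stationary distribution $\vpi$ of an M/G/1-type Markov chain contains infinite sums. In practice, these are made finite by replacing each upward jump larger than $N$ with a jump of size $N$. This is the level-increment (LI) truncation. We write $\piN$ for the resulting stationary distribution and study the total-variation error
\[
\Delta_N=\|\piN-\vpi\|=\sum_{(k,i)}|\pi^{(N)}(k,i)-\pi(k,i)|.
\]

Ouchi and Masuyama found the leading term of the error at a fixed level for long-tailed \cite{OM-level} and light-tailed \cite{OM-geo} increments. Their subsequent paper \cite{OM-tv} is the closest to ours. Its main theorem states that $\Delta_N\sim c\ol F(N)$, with an explicit constant $c$, if the $G$-matrix is aperiodic and the integrated tails of the increments are asymptotically proportional to a high-order long tail $\ol F$. The periodic and light-tailed cases are left open there. Related work includes a level-wise formula for truncation of the state space \cite{MKK} and an analysis of the waiting-time tail under truncated service times \cite{AP05}. The formulas in \cite{OM-level,OM-geo,OM-tv,MKK} are all of first order, and we know of no higher-order result for $\Delta_N$. Higher-order terms matter for heavy tails. For increment tails of order $N^{-\alpha}$ with $1<\alpha<2$, we show that the relative error of the leading term can decay as slowly as $N^{1-\alpha}$.

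Our aim is to determine $\Delta_N$ beyond its leading term. We prove the following under the usual stability conditions.
\begin{itemize}
\item If the $G$-matrix is aperiodic and the increments are light-tailed or in $\mathcal S^*$, a single formula gives $\Delta_N$ with geometrically small relative error (Theorem~\ref{th:main}).
\item If the $G$-matrix is aperiodic and the integrated tails are asymptotically proportional to a subexponential tail $\ol F$, then $\Delta_N$ has a second-order expansion with two correction terms (Theorem~\ref{th:exp}). For power tails, their orders of magnitude cross at $\alpha=2$ (Corollary~\ref{cor:power}). The leading term is asymptotic to $2c\ol F(N)$ rather than $c\ol F(N)$ (Remark~\ref{rem:two}).
\item Without aperiodicity or a tail condition, a different formula holds with a weaker remainder (Theorem~\ref{th:per}). Periodicity can change both the leading constant and the order of the next term (Example~\ref{ex}).
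\end{itemize}
Section~\ref{sec:pre} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The heavy-tailed classes and the longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

In this section we describe the chain and recall Ramaswami's recursion. We then introduce the occupation matrices that appear in our formulas. The section ends with the LI truncation and the scalars that measure its size.

For a row vector $\vx$ and a matrix $\bm M$, let $\|\vx\|=\sum_i|x_i|$ and $\|\bm M\|=\sup_i\sum_j|M_{i,j}|$, so that $\|\vx\bm M\|\le\|\vx\|\|\bm M\|$. We write $s^\pm=\max(\pm s,0)$ and $s\wedge t=\min(s,t)$. These operations, absolute values and inequalities apply to vectors entrywise. The column vector of ones is $\ve$. The letter $C$ denotes a positive constant that depends neither on $N$ nor on the levels involved and may change from line to line.

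The states of the chain are pairs $(k,i)$ of a level $k\ge0$ and a phase $i$. Level $0$ has $M_0<\infty$ phases, and every other level has $M_1<\infty$ phases. Partitioned by levels, the transition matrix is
\[
\vP=\begin{pmatrix}
\vB(0)&\vB(1)&\vB(2)&\vB(3)&\cdots\\
\vB(-1)&\vA(0)&\vA(1)&\vA(2)&\cdots\\
\vO&\vA(-1)&\vA(0)&\vA(1)&\cdots\\
\vO&\vO&\vA(-1)&\vA(0)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
We set $\vA(k)=\vO$ for $k<-1$. To treat all rows together, let $\vQ_0(n)=\vB(n)$ and $\vQ_\ell(n)=\vA(n)$ for $\ell\ge1$. A bar denotes a tail sum; for example, $\ol\vA(k)=\sum_{n>k}\vA(n)$ and $\ool\vA(k)=\sum_{n>k}\ol\vA(n)$.

\begin{ASSU}\label{as:basic}
(i) $\vP$ is irreducible. (ii) $\vA=\sum_k\vA(k)$ is irreducible and stochastic, with stationary vector $\vw$. (iii) $\sum_{k\ge1}k\vB(k)\ve$ is finite. (iv) $\sigma=\vw\ol{\bm m}_A<0$, where $\ol{\bm m}_A=\sum_kk\vA(k)\ve$. (v) For every $N$, at least one of $\ol\vA(N)$ and $\ol\vB(N)$ is nonzero.
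\end{ASSU}

This assumption is in force throughout. Conditions (i)--(iv) are those of \cite{OM-tv}, and (v) only excludes chains that the truncation eventually leaves unchanged. The chain is positive recurrent \cite[Chapter XI, Proposition 3.1]{Asmu03}, with stationary distribution $\vpi=(\vpi(0),\vpi(1),\dots)$.

Let $\{(S_n,J_n)\}$ be the Markov additive process with kernel $\{\vA(k)\}$ and $S_0=0$, and let $\tau=\inf\{n:S_n=-1\}$. The $G$-matrix has entries $G_{i,j}=\mathbb P(J_\tau=j\mid J_0=i)$. It is stochastic \cite[Theorem 2.3.1]{Neut89} and has exactly one closed class \cite[Proposition 2.1]{Kimu10}, hence a unique stationary vector $\vg$. Ramaswami's recursion \cite{Rama88} reads
\begin{equation}\label{eq:rama}
\vpi(k)=\vpi(0)\vR_0(k)+\sum_{j=1}^{k-1}\vpi(j)\vR(k-j),\qquad k\ge1,
\end{equation}
where, with $\bm\Phi=\sum_{m\ge0}\vA(m)\vG^m$,
\[
\vR(k)=\sum_{n\ge k}\vA(n)\vG^{n-k}(\vI-\bm\Phi)^{-1},\qquad
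\vR_0(k)=\sum_{n\ge k}\vB(n)\vG^{n-k}(\vI-\bm\Phi)^{-1}.
\]

Let the $(i,j)$ entry of $\vV(k)$ be the expected number of times $0\le n<\tau$ with $(S_n,J_n)=(k,j)$, given $J_0=i$. In particular, $\vV(k)=\vO$ for $k<0$. Put
\[
\vV=\sum_{k\ge0}\vV(k),\qquad \vR=\sum_{k\ge1}\vR(k),\qquad
\vU(m)=\sum_{i\ge m^+}\vG^{i-m}\vV(i),\quad m\in\mathbb Z.
\]
We also fix a nonnegative solution $\bm\beta$ of $(\vI-\vA)\bm\beta=\ol{\bm m}_A-\sigma\ve$. The next lemma collects standard facts.

\begin{LEM}\label{lem:V}
The matrix $\vV$ is finite, $\vg\vV=\vw/|\sigma|$, and the spectral radius of $\vR$ is less than one. Moreover,
\begin{align}
\vV(k)-\sum_{j\ge0}\vV(j)\vA(k-j)&=1_{\{k=0\}}\vI-1_{\{k=-1\}}\vG,&&k\in\mathbb Z,\label{eq:Vbal}\\
\vV(k)&=\sum_{j=0}^{k-1}\vV(j)\vR(k-j),&&k\ge1.\label{eq:Vren}
\end{align}
\end{LEM}

\begin{proof}
The process $S_n+\beta_{J_n}-n\sigma$ is a martingale. Stopping it at $\tau\wedge n$ gives $|\sigma|\mathbb E[\tau\wedge n]\le1+\max_i\beta_i$, so $\vV$ is finite. Equation \eqref{eq:Vbal} follows by classifying the visits to level $k$ at times $1,\dots,\tau$ according to the preceding state. Summing it over $k$ gives $\vV(\vI-\vA)=\vI-\vG$, so $\vg\vV$ is a multiple of $\vw$. The multiple is $1/|\sigma|$, because $\vg\vV\ol{\bm m}_A=\mathbb E[S_\tau]=-1$. Classifying a visit to level $k\ge1$ by the last earlier visit to a lower level gives \eqref{eq:Vren}. Hence $\vV=\vV(0)+\vV\vR\ge\vI+\vV\vR$, and iteration shows that $\sum_n\vR^n\le\vV$.
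\end{proof}

For $N\ge1$, the LI truncation $\vP^{(N)}$ is obtained from $\vP$ by replacing $\vQ_\ell(N)$ with $\ol\vQ_\ell(N-1)$ and $\vQ_\ell(n)$ with $\vO$ for $n>N$. It has a stationary distribution $\piN$ \cite[Proposition 3.1]{OM-level}. Since $\piN-\vpi$ has total mass zero,
\begin{equation}\label{eq:half}
\Delta_N=2\|(\piN-\vpi)^+\|.
\end{equation}

Our formulas use the scalars
\begin{equation}\label{eq:scalars}
\begin{aligned}
a_N&=\frac{\vpi(0)\ol\vB(N)\ve+\ol\vpi(0)\ol\vA(N)\ve}{|\sigma|},&\qquad d_N&=\sum_{k\ge N}a_k,\\
w_N&=\frac{\vw\ool\vA(N-1)\ve}{|\sigma|},&\eps_N&=\frac{d_N}{1+w_N}.
\end{aligned}
\end{equation}
In steady state, $|\sigma|a_N$ is the probability that a level increment exceeds $N$, and $|\sigma|d_N$ is the mean amount cut off from an increment. The drift of the truncated kernel is $\sigma(1+w_N)$. The sequence $\{a_k\}_{k\ge0}$ is positive, nonincreasing and summable, so $d_N\to0$ and $Na_N\to0$. We always take $N$ so large that $\eps_N\le1/2$. As $\vpi(0)$ and $\ol\vpi(0)$ are strictly positive,
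\begin{equation}\label{eq:basicbd}
\begin{gathered}
\|\ol\vQ_\ell(k)\|\le Ca_k,\qquad \|\vQ_\ell(k+1)\|\le C(a_k-a_{k+1}),\\
\|\vR(k+1)\|+\|\vR_0(k+1)\|\le Ca_k,\qquad w_N\le Cd_N.
\end{gathered}
\end{equation}

\section{Main Results}\label{sec:main}

We start from the two additional assumptions used in \cite{OM-tv} and the known first-order formulas. Next we state the main theorem and the expansions that accompany it, and we compare them with \cite{OM-tv}. Finally, we remove aperiodicity and work out an example. Each of the following assumptions is imposed only where it is named.

\begin{ASSU}\label{as:aper}
The closed class of $\vG$ is aperiodic.
\end{ASSU}

Under Assumption~\ref{as:aper}, we fix $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
\|\vG^n-\ve\vg\|\le C\gamma^n,\qquad n\ge0.
\end{equation}

\begin{ASSU}\label{as:F}
For some distribution $F$ on $[0,\infty)$ with tail $\ol F=1-F$, the limits $\bm c_A=\lim_N\ool\vA(N)\ve/\ol F(N)$ and $\bm c_B=\lim_N\ool\vB(N)\ve/\ol F(N)$ exist, are finite, and are not both zero.
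\end{ASSU}

Under Assumption~\ref{as:F}, let $c=(\vpi(0)\bm c_B+\ol\vpi(0)\bm c_A)/|\sigma|$, so that $d_{N+1}\sim c\ol F(N)$. The classes $\mathcal L$, $\mathcal S$ and $\mathcal S^*$ are defined in Appendix~\ref{app:heavy}.

\begin{PROP}[{\cite[Theorem 5.2]{OM-level}, \cite[Theorem 3.1]{Masu16}}]\label{prop:known}
Let Assumptions~\ref{as:basic} and \ref{as:F} hold. If $F\in\mathcal L$, then $(\piN(k)-\vpi(k))/\ol F(N)\to c\vpi(k)$ for each $k$. If $F\in\mathcal S$, then $\ol\vpi(N)/\ol F(N)\to c\vw$.
\end{PROP}

For $\ell\ge0$ and $m\in\mathbb Z$, define the following matrices, which depend on $N$:
\begin{equation}\label{eq:Lambda}
\vL_\ell(m)=
\begin{cases}
\displaystyle\sum_{n\ge m}\vQ_\ell(n)\vG^{n-m},&m>N,\\[3mm]
\displaystyle\sum_{n>N}\vQ_\ell(n)(\vG^{n-m}-\vG^{N-m}),&m\le N.
\end{cases}
\end{equation}
Let $\vT_N$ be the matrix partitioned like $\vP$ with blocks $\vT_N(\ell,0)=\vO$ and
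\begin{equation}\label{eq:T}
\vT_N(\ell,k)=\sum_{j=1}^k\vL_\ell(j-\ell)\vV(k-j),\qquad k\ge1.
\end{equation}
Thus $\vT_N(\ell,k)$ is the expected number of visits to level $k$, before level $0$ is reached, that are lost when one jump from level $\ell$ is truncated. Its entries can be negative, because truncation changes the phases in which the levels are visited. Put
\begin{equation}\label{eq:E}
E_N=\frac{2}{1-\eps_N}\,\|(\eps_N\vpi-\vpi\vT_N)^+\|,\qquad
\kappa_N=\|(\vpi\vT_N)^-\|.
\end{equation}
Neither quantity involves $\piN$ or the $G$-matrix of $\vP^{(N)}$. We can now state our main theorem.

\begin{THM}\label{th:main}
Let Assumptions~\ref{as:basic} and \ref{as:aper} hold.
\begin{enumerate}
\item[(i)] With no tail condition, $\Delta_N=E_N+O(\gamma^Na_N+d_N^2)$.
\item[(ii)] If $\{a_k\}\in\mathcal S^*$, then
\begin{equation}\label{eq:main}
\Delta_N=E_N+O(\gamma^Na_N).
\end{equation}
\end{enumerate}
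Consequently, $E_N/\Delta_N\to1$ geometrically fast if $\{a_k\}$ belongs to $\mathcal S^*$ or decays geometrically.
\end{THM}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In case (ii), the remainder is smaller than every power of $\Delta_N$. Therefore $E_N$ contains all higher-order corrections. The next theorem makes the first of them explicit, in part under different tail conditions.

\begin{THM}\label{th:exp}
Let Assumptions~\ref{as:basic} and \ref{as:aper} hold. Then $0\le\kappa_N\le Ca_N$, and the following are true.
\begin{enumerate}
\item[(i)] With no tail condition,
\[
\Delta_N=2d_N+2\kappa_N+o(d_N)\quad\text{and}\quad
\Delta_N=2d_N+O(a_N+d_N\ol\vpi(N)\ve).
\]
\item[(ii)] If Assumption~\ref{as:F} holds with $F\in\mathcal S$, then
\begin{equation}\label{eq:second}
\Delta_N=2d_N-2d_Nw_N+2\kappa_N+o(a_N+d_N^2).
\end{equation}
\item[(iii)] If $\{a_k\}\in\mathcal S^*$, then for every $\theta\in(0,1)$,
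\begin{equation}\label{eq:third}
\Delta_N=\frac{2d_N(1-\ol\vpi(N)\ve)}{1+w_N-d_N}+2\kappa_N+O(a_Nd_N^\theta).
\end{equation}
\item[(iv)] If $a_{N+1}/a_N\to1$, $\ol\vA(N)/a_N\to\bm C_A$ and $\ol\vB(N)/a_N\to\bm C_B$, then $\kappa_N/a_N$ converges to the finite constant
\begin{equation}\label{eq:kappa}
\kappa=\sum_{m\in\mathbb Z}\Big\|\Big(\vpi(0)\bm C_B\vU(m)+\sum_{\ell\ge1}\vpi(\ell)\bm C_A\vU(m-\ell)-\vw\Big)^+\Big\|.
\end{equation}
\end{enumerate}
\end{THM}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

The two corrections in \eqref{eq:second} have different origins. The term $-2d_Nw_N$ reflects the stronger downward drift of the truncated chain. The term $2\kappa_N$ comes from levels near $N$, where the truncated jumps land and the phase has not yet returned to equilibrium. It vanishes if $M_1=1$, since then $\vG=1$ and $\vT_N\ge\vO$. For power tails, the two terms compare as follows.

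\begin{COR}\label{cor:power}
Let Assumptions~\ref{as:basic} and \ref{as:aper} hold. Suppose that, for some $\alpha>1$, the matrices $N^\alpha\ol\vA(N)$ and $N^\alpha\ol\vB(N)$ have finite limits, not both zero. Let $a=\lim_NN^\alpha a_N$ and $w=\vw\bm C_A\ve/|\sigma|$, with $\bm C_A$ and $\kappa$ as in Theorem~\ref{th:exp}(iv). Then
\[
\lim_{N\to\infty}N^{\min(\alpha,2\alpha-2)}(\Delta_N-2d_N)=
\begin{cases}
-2wa^2/(\alpha-1)^2,&1<\alpha<2,\\
2\kappa a-2wa^2,&\alpha=2,\\
2\kappa a,&\alpha>2.
\end{cases}
\]
\end{COR}

\begin{proof}
Assumption~\ref{as:F} holds with the subexponential tail $\ol F(x)=(1+x)^{1-\alpha}$. Also, $d_N\sim aN^{1-\alpha}/(\alpha-1)$ and $w_N/d_N\to w$. Now apply parts (ii) and (iv) of Theorem~\ref{th:exp}.
\end{proof}

Keeping only the leading term gives the corrected form of the main theorem of \cite{OM-tv}, without its high-order long-tailedness condition.

\begin{COR}\label{cor:first}
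Let Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:F} hold. If $F\in\mathcal L$, then $\Delta_N/\ol F(N)\to2c$. If $F\in\mathcal S$, then $\Delta_N/(\ol\vpi(N)\ve)\to2$.
\end{COR}

\begin{proof}
For $F\in\mathcal L$, we have $d_N\sim c\ol F(N)$ and $a_N=d_N-d_{N+1}=o(d_N)$. Apply Theorem~\ref{th:exp}(i) and Proposition~\ref{prop:known}.
\end{proof}

\begin{REM}\label{rem:two}
For the same norm, \cite[Theorem 3.5]{OM-tv} states these limits as $c$ and $1$. However, \eqref{eq:half}, Proposition~\ref{prop:known} and Fatou's lemma already give $\liminf_N\Delta_N/\ol F(N)\ge2c$. The proof in \cite{OM-tv} exchanges a limit with the sum over levels on the basis of a uniform bound for the sums. Such a bound does not prevent the negative part of $\piN-\vpi$ from escaping to infinity. The rate found in \cite{OM-tv} is correct, and the constants stated there are those of $\Delta_N/2$.
\end{REM}

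We now drop Assumption~\ref{as:aper}. Let
\begin{gather*}
\bm u_N=\sum_{\ell\ge0}\vpi(\ell)\sum_{n>N}\vQ_\ell(n)(\vI-\vG^{n-N})\vG^\ell,\\
D_N=d_N+Na_N,\qquad q_N=\sum_{k=0}^{N-1}d_k.
\end{gather*}
Note that $q_N/N\to0$.

\begin{THM}\label{th:per}
Under Assumption~\ref{as:basic} alone,
\begin{equation}\label{eq:per}
\Delta_N=2d_N\vpi(0)\ve+2\sum_{k=1}^N\big\|\big(d_N\vpi(k)+\bm u_N\vG^{N-k}\vU(0)\big)^+\big\|+O\Big(\frac{D_Nq_N}{N}\Big).
\end{equation}
In particular, $\Delta_N=2d_N+2\sum_{j=0}^{N-1}\|(\bm u_N\vG^j\vU(0))^+\|+o(D_N)$.
\end{THM}

\begin{proof}
See Appendix~\ref{app:per}.
\end{proof}

The following example shows that $\kappa$ can be positive, that \eqref{eq:third} can fail for $\theta=1$, and that Corollary~\ref{cor:first} is false without aperiodicity.

\begin{EXA}\label{ex}
Let $M_0=1$, $M_1=2$, $\alpha>1$ and $r\in[-1,1)\setminus\{0\}$. Set $b_n=n^{-\alpha}-(n+1)^{-\alpha}$ and
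\[
\vA(-1)=\frac12\begin{pmatrix}1+r&1-r\\1-r&1+r\end{pmatrix},\qquad
\vB(-1)=\ve,\qquad \vB(n)=(b_n,0),\quad n\ge1.
\]
All other blocks are zero, so the chain jumps up from level $0$ and then descends one level at a time. Here $\vG=\vA(-1)$, $\vV=\vV(0)=\vI$, $\sigma=-1$, $\vw=(\frac12,\frac12)$ and $w_N=0$. Write $p=\vpi(0)$ and $\bm v=(\frac12,-\frac12)$. Counting visits during a cycle gives $a_N=p(N+1)^{-\alpha}$, $\ol\vpi(N)\ve=d_N$ and
\[
\vpi(k)=p\sum_{n\ge k}b_n(\vw+r^{n-k}\bm v)=pk^{-\alpha}(\vw+o(1)).
\]
In the same way, $\piN(0)=p/(1-d_N)$, $\piN(k)=\bm0$ for $k>N$, and
\[
(1-d_N)(\piN(k)-\vpi(k))=d_N\vpi(k)+t_Nr^{N-k}\bm v,\qquad1\le k\le N,
\]
where $t_N=p\sum_{n>N}b_n(1-r^{n-N})=a_N(1+O(1/N))$. Let $i_k$ be the phase in which $r^{N-k}\bm v$ is negative. By \eqref{eq:half},
\[
\Delta_N=2d_N+\frac{t_N\sum_{j=0}^{N-1}|r|^j-Z_N}{1-d_N},\qquad
Z_N=\sum_{k=1}^N\min\{2d_N\pi(k,i_k),\,t_N|r|^{N-k}\}.
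\]

Suppose first that $|r|<1$. Then $2\kappa_N=t_N\sum_{j<N}|r|^j$, so $\kappa=1/(2-2|r|)$. Let $j_N=\log d_N/\log|r|$, which is of order $\log N$. For a large constant $C$, the terms of $Z_N$ with $N-k\le j_N-C$ are uniformly $(1+o(1))a_Nd_N$, and the other terms sum to $O(a_Nd_N)$. Thus
\[
\Delta_N=2d_N+2\kappa_N-(1+o(1))\,a_Nd_Nj_N.
\]
The first term of \eqref{eq:third} equals $2d_N$ here, so $\theta=1$ is not admissible.

Now let $r=-1$, so that $\vG$ has period two. With $k_N=(pN/(\alpha-1))^{1/\alpha}$, we have $Z_N\sim a_N\sum_{k\le N}\min\{(k_N/k)^\alpha,1\}\sim\alpha a_Nk_N/(\alpha-1)$. Since $2-\alpha<1/\alpha$, it follows that
\[
\Delta_N=2d_N+Na_N-(1+o(1))\frac{\alpha}{\alpha-1}\,a_Nk_N.
\]
Hence $\Delta_N/(\ol\vpi(N)\ve)$ tends to $\alpha+1$ instead of $2$. The remainder in \eqref{eq:per} is $O(a_N(N^{2-\alpha}+\log N))=o(a_Nk_N)$, so \eqref{eq:per} also captures the correction of order $N^{1/\alpha-\alpha}$ in this example.
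\end{EXA}

\section{Concluding Remarks}\label{sec:concl}

For an aperiodic $G$-matrix, we have determined the total-variation error of the LI truncation with geometrically small relative error, both for light tails and for tails in $\mathcal S^*$. We have also identified its second-order terms in the subexponential setting of \cite{OM-tv}. The results address both questions raised at the end of that paper. Theorem~\ref{th:main}(i) provides the light-tailed formula under aperiodicity. Example~\ref{ex} shows that aperiodicity cannot simply be removed, and Theorem~\ref{th:per} gives a formula that holds without it.

Geometric relative accuracy remains unproved for periodic $\vG$ and for heavy tails outside $\mathcal S^*$. We have also not estimated the constants in the remainders, which would be needed to turn the formulas into computable error bounds.

\appendix

\section{Classes of Heavy Tails}\label{app:heavy}

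We recall three classes of heavy tails and prove the one renewal estimate that we need.

\begin{DEF}[see \cite{Foss13}]
A distribution $F$ on $[0,\infty)$ with unbounded support is long-tailed, written $F\in\mathcal L$, if $\ol F(x+y)\sim\ol F(x)$ for every $y>0$. It is subexponential, written $F\in\mathcal S$, if $\ol{F*F}(x)\sim2\ol F(x)$.
\end{DEF}

\begin{DEF}
A positive, nonincreasing and summable sequence $\{a_k\}$ belongs to $\mathcal S^*$ if
\[
\lim_{k\to\infty}\frac{a_{k+1}}{a_k}=1,\qquad
\lim_{k\to\infty}\frac1{a_k}\sum_{j=0}^ka_ja_{k-j}=2\sum_{j\ge0}a_j.
\]
\end{DEF}

It is well known that $\mathcal S\subset\mathcal L$. For the sequence in \eqref{eq:scalars}, the second definition is the lattice form of Kl\"uppelberg's condition \cite{Klup88} on the stationary level increment. It holds for regularly varying tails of index $-\alpha<-1$, for lognormal tails, and for Weibull tails with shape parameter less than one \cite{Klup88,Foss13}. Subtracting the first and last $L$ terms of the convolution gives
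\begin{equation}\label{eq:middle}
\lim_{L\to\infty}\lim_{k\to\infty}\frac1{a_k}\sum_{j=L}^{k-L}a_ja_{k-j}=0.
\end{equation}

The next lemma uses the familiar induction behind Kesten's bound (see \cite{Foss13}). Under further conditions, exact asymptotics of $\vpi(k)$ are given in \cite{Kimu13}.

\begin{LEM}\label{lem:kesten}
If the sequence $\{a_k\}$ in \eqref{eq:scalars} belongs to $\mathcal S^*$, then $\|\vpi(k)\|+\|\vV(k)\|\le Ca_k$ for all $k\ge0$.
\end{LEM}

\begin{proof}
Let $\vx(k)$ be a fixed row of $\vV(k)$, or let $\vx(0)=\bm0$ and $\vx(k)=\vpi(k)$ for $k\ge1$. By \eqref{eq:rama}, \eqref{eq:Vren} and \eqref{eq:basicbd}, for $k\ge1$,
\[
\vx(k)\le Ca_k\ve^\top+\sum_{j<k}\vx(j)\vR(k-j),\qquad\|\vR(k)\|\le Ca_k.
\]
The positive vector $\bm\xi=\ve^\top(\vI-\vR)^{-1}$ satisfies $\bm\xi\vR=\bm\xi-\ve^\top\le\lambda\bm\xi$ for some $\lambda\in(0,1)$. Let $m_k$ be the least number such that $\vx(j)\le m_ka_j\bm\xi$ for all $j\le k$. For $k\ge2L$, split the sum into the ranges $j<L$, $L\le j\le k-L$ and $j>k-L$. This gives
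\[
\vx(k)\le\Big[C_La_{k-L}+m_{k-1}\Big(C\sum_{j=L}^{k-L}a_ja_{k-j}+\lambda a_{k-L}\Big)\Big]\bm\xi,
\]
where $C$ does not depend on $L$. Fix $\lambda'\in(\lambda,1)$. By \eqref{eq:middle}, we can choose $L$ so that $m_k\le\max(m_{k-1},\,2C_L+\lambda'm_{k-1})$ for all large $k$. Hence $\{m_k\}$ is bounded.
\end{proof}

\section{A Difference Formula}\label{app:diff}

All three theorems rest on Proposition~\ref{prop:id} below. Before proving it, we collect bounds on $\vT_N$ and on truncated moments. When Assumption~\ref{as:aper} is not imposed we set $\gamma=1$, so that \eqref{eq:gamma} always holds. From now on we write $\vT$ for $\vT_N$.

Split $\vT=\vT'+\vT''$, where $\vT'\ge\vO$ consists of the terms of \eqref{eq:T} with $j-\ell>N$. By \eqref{eq:basicbd} and \eqref{eq:gamma},
\begin{equation}\label{eq:Lbd}
\|\vL_\ell(m)\|\le Ca_{m-1}\quad(m>N),\qquad
\|\vL_\ell(m)\|\le Ca_N\gamma^{N-m}\quad(m\le N).
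\end{equation}
Since $\sum_k\|\vV(k)\|<\infty$, it follows that
\begin{equation}\label{eq:Tbd}
\|\vT(\ell,k)\|\le Ca_N\gamma^{(N+\ell-k)^+},\qquad\|\vT'\|\le Cd_N.
\end{equation}
For a summable vector $\vx$, let $s_{\vx}(n)=\sum_{\ell=0}^n\|\vx(\ell)\|\|\vV(n-\ell)\|$, with $s_{\vx}(n)=0$ for $n<0$. If $\gamma<1$, the substitution $j-\ell=N-i$ in \eqref{eq:T} gives
\begin{equation}\label{eq:T2bd}
\|(\vx\vT'')(k)\|\le Ca_N\sum_{i\ge0}\gamma^is_{\vx}(k-N+i),\qquad
\|\vT''\|\le Ca_N,\qquad\|\vT\|\le Cd_N.
\end{equation}

Let $\bm W_\ell(k)=\sum_{n\ge k}\vQ_\ell(n)\vG^{n-k}$, which equals $\vL_\ell(k)$ for $k>N$. Suppose that $\gamma<1$ and $a_{k+1}/a_k\to1$. Then $\|\vQ_\ell(n)\|=o(a_n)$ by \eqref{eq:basicbd}. Hence \eqref{eq:gamma} shows that, for each fixed $m\in\mathbb Z$,
\begin{equation}\label{eq:W}
\bm W_\ell(k+m)=\ol\vQ_\ell(k)\ve\vg+o(a_k),\qquad k\to\infty.
\end{equation}

\begin{LEM}\label{lem:mom}
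Under Assumption~\ref{as:basic}, we have $D_N\le3q_N/N$ and
\[
\sum_kk\|\piN(k)\|+\sum_k(k\wedge N)\big(\|\vpi(k)\|+\|\vV(k)\|\big)\le Cq_N.
\]
\end{LEM}

\begin{proof}
We have $q_N=\sum_{k\ge1}(k\wedge N)a_{k-1}\ge\max(d_0,\,Nd_N,\,N^2a_N/2)$, which gives the first claim. By \eqref{eq:basicbd}, it also shows that the level increment of $\vP^{(N)}$ has second moment at most $Cq_N$ from every state.

Let $\varphi(k,i)=k+\beta_i$ for $k\ge1$ and $\varphi=0$ on level $0$. Truncation shortens jumps without changing the next phase. So, outside level $0$, the increment of $\varphi$ under $\vP^{(N)}$ has mean at most $\sigma$. Expanding the square gives
\[
\vP^{(N)}\varphi^2\le\varphi^2-2|\sigma|\varphi+Cq_N
\]
at every state. We now use the following comparison result \cite{GZ08}: if a stochastic matrix $\bm M$, finite nonnegative functions $f,h$ and a constant $b$ satisfy $\bm Mf\le f-h+b$, then $h$ has mean at most $b$ under every stationary distribution of $\bm M$. It yields $\sum_kk\|\piN(k)\|\le Cq_N$.

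Finally, let $\bm Y=\sum_k(k\wedge N)\vV(k)$. Since $k\mapsto k\wedge N$ is subadditive, \eqref{eq:Vren} gives $\bm Y(\vI-\vR)\le\vV\sum_k(k\wedge N)\vR(k)$. Multiplying by $(\vI-\vR)^{-1}\ge\vO$ and using \eqref{eq:basicbd}, we get $\|\bm Y\|\le Cq_N$. The same argument applied to \eqref{eq:rama} gives the bound for $\vpi$.
\end{proof}

The next result is a perturbation identity of the kind introduced by Schweitzer \cite{Schw68}. Its closest antecedent is the difference formula \cite[Lemma 4.2]{OM-level}, which covers the levels $k\le N$ and in which the coefficient of $\vpi(k)$ depends on $\piN$. We need all levels, and we need that coefficient explicitly.

\begin{PROP}\label{prop:id}
Under Assumption~\ref{as:basic},
\begin{equation}\label{eq:id}
\piN+\piN\vT=\frac{\vpi}{1-\eps_N}+\vrho,\qquad\|\vrho\|\le C\gamma^Na_N.
\end{equation}
\end{PROP}

\begin{proof}
Write $\vx=\piN$ and $\vy=\vx\vT$, and let $\bm\lambda(j)=\sum_\ell\vx(\ell)\vL_\ell(j-\ell)$ for $j\ge1$. Then $\vy(0)=\bm0$ and $\vy(k)=\sum_{j\ge1}\bm\lambda(j)\vV(k-j)$ for $k\ge1$. By \eqref{eq:Lbd}, $\sum_{j\ge1}\|\vL_\ell(j-\ell)\|\le C(d_N+(N+\ell)a_N)$. Since $\vx$ has finite mean level by Lemma~\ref{lem:mom}, the series defining $\bm\lambda$ and $\vy$ are absolutely summable over all levels.

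We first show that $\vx+\vy$ is almost invariant. By \eqref{eq:Vbal},
\[
(\vy(\vI-\vP))(k)=\bm\lambda(k)-\bm\lambda(k+1)\vG,\qquad k\ge1.
\]
By \eqref{eq:Lambda}, the matrix $\vL_\ell(m)-\vL_\ell(m+1)\vG$ equals $\vQ_\ell(m)$ for $m>N$, $-\ol\vQ_\ell(N)$ for $m=N$, and $\vO$ for $m<N$. For $\ell+m\ge1$, this is the $(\ell,\ell+m)$ block of $\vP-\vP^{(N)}$. Hence $\vy(\vI-\vP)$ agrees with $\vx(\vP-\vP^{(N)})=-\vx(\vI-\vP)$ on all levels $k\ge1$. The latter vector vanishes on level $0$. Therefore $\bm r=(\vx+\vy)(\vI-\vP)$ is supported on level $0$, where it equals $-\vy(1)\vB(-1)$. We have $\|\bm r\|\le C\gamma^Na_N$ by \eqref{eq:Tbd}, and $\bm r\ve=0$ because $\vx+\vy$ is summable.

Fix a state $s_0$ in level $0$. For each state $s$ in level $0$, let $\bm h_s$ be the vector of expected numbers of visits made by the $\vP$-chain, started at $s$, before it hits $s_0$; in particular, $\bm h_{s_0}=\bm0$. These finitely many vectors are summable, by positive recurrence, and do not depend on $N$. They satisfy $\bm h_s(\vI-\vP)=\bm1_s-\bm1_{s_0}$, where $\bm1_s$ is the unit mass at $s$. So $\bm h=\sum_sr(s)\bm h_s$ satisfies $\bm h(\vI-\vP)=\bm r$ and $\|\bm h\|\le C\gamma^Na_N$. Every summable invariant vector of $\vP$ is a multiple of $\vpi$. Thus, for some scalar $\mu$,
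\begin{equation}\label{eq:mu}
\vx+\vy=\mu\vpi+\bm h.
\end{equation}

It remains to find $\mu$. The matrix $\vI-\vG+\ve\vg$ is invertible, and
\[
\sum_{i=m}^{n-1}(\vG^i-\ve\vg)=(\vG^m-\vG^n)(\vI-\vG+\ve\vg)^{-1}=O(\gamma^m)
\]
uniformly in $n>m$. Hence, uniformly in $\ell$,
\[
\sum_{j\ge1}\vL_\ell(j-\ell)=\sum_{n>N}\vQ_\ell(n)\sum_{i=N+\ell}^{n+\ell-1}\vG^i
=\ool\vQ_\ell(N-1)\ve\vg+O(\gamma^Na_N).
\]
Using $\vg\vV=\vw/|\sigma|$, we obtain $\sum_{k\ge1}\vy(k)=\delta\vw+O(\gamma^Na_N)$, where
\[
\delta=\frac{\vx(0)\ool\vB(N-1)\ve+\ol\vx(0)\ool\vA(N-1)\ve}{|\sigma|}.
\]
In \eqref{eq:mu}, take in turn the total mass, the component on level $0$, and the sum over the levels $k\ge1$. Up to errors $O(\gamma^Na_N)$, this gives
\[
\mu=1+\delta,\qquad\vx(0)=\mu\vpi(0),\qquad\ol\vx(0)=\mu\ol\vpi(0)-\delta\vw.
\]
Substituting the last two relations into the definition of $\delta$ yields $\delta=\mu d_N-\delta w_N+O(\gamma^Na_N)$, that is, $\delta=\mu\eps_N+O(\gamma^Na_N)$. Therefore $\mu=1/(1-\eps_N)+O(\gamma^Na_N)$, and \eqref{eq:id} follows.
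\end{proof}

We use three rearrangements of \eqref{eq:id}:
\begin{align}
\piN-\vpi&=\frac{\eps_N}{1-\eps_N}\vpi-\piN\vT+\vrho\label{eq:idA}\\
&=\eps_N\piN-(1-\eps_N)\piN\vT+(1-\eps_N)\vrho\label{eq:idB}\\
&=\frac{\eps_N\vpi-\vpi\vT}{1-\eps_N}+\piN\vT^2+\vrho(\vI-\vT).\label{eq:idC}
\end{align}
The last one is used only for $\gamma<1$, when $\vT$ is bounded. It is obtained by inserting \eqref{eq:id} into the term $\piN\vT$ of \eqref{eq:idA}. For $\gamma<1$, \eqref{eq:idA} and \eqref{eq:T2bd} also give
\begin{equation}\label{eq:crude}
\Delta_N\le Cd_N.
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Part (i) follows from \eqref{eq:half}, \eqref{eq:idC} and $\|\vT^2\|\le Cd_N^2$. To prove part (ii), we show that the term $\piN\vT^2$ lies almost entirely on levels that make a negligible contribution to $(\piN-\vpi)^+$.

\begin{LEM}\label{lem:sign}
Let Assumptions~\ref{as:basic} and \ref{as:aper} hold, and let $\{a_k\}\in\mathcal S^*$. There is an integer $L$ such that, for all large $N$,
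\begin{gather}
(\vpi\vT)(k)\ge\eps_N\vpi(k)\quad\text{for all }k>N+L,\label{eq:sign1}\\
H_N:=\sum_{k>N+L}\|(\piN(k)-\vpi(k))^+\|\le C\gamma^Na_N.\label{eq:sign2}
\end{gather}
\end{LEM}

\begin{proof}
By Lemma~\ref{lem:kesten} and \eqref{eq:Tbd}, we can fix $K$ such that $\|\vpi(k)\|+\|\vV(k)\|\le Ka_k$ and $\|\vT(\ell,k)\|\le Ka_N$ for all $\ell$, $k$ and $N$.

First, we bound $\vT'$ from below. Since $\vg\vV$ is strictly positive, so is $\bm z=\vg\sum_{i=0}^J\vV(i)$ for some $J$. Let $\vx$ be $\vpi$ or $\piN$. For large $N$, \eqref{eq:crude} gives $\vx(\ell)\ge\vpi(\ell)/2$ for $\ell=0,1$. For $k>N+J+1$, it then follows from \eqref{eq:W} that
\begin{align*}
(\vx\vT')(k)&\ge\frac12\sum_{\ell=0}^1\sum_{i=0}^J\vpi(\ell)\bm W_\ell(k-\ell-i)\vV(i)\\
&=\frac12\big(\vpi(0)\ol\vB(k)\ve+\vpi(1)\ol\vA(k)\ve\big)\bm z+o(a_k).
\end{align*}
The right-hand side does not depend on $N$, and $\vpi(1)\ge\ol\vpi(0)/C$. So there is an $\eta>0$ such that, for large $N$,
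\begin{equation}\label{eq:lower}
(\vx\vT')(k)\ge2\eta a_k\ve^\top,\qquad k>N+J+1,\quad\vx\in\{\vpi,\piN\}.
\end{equation}

Next, we bound $\vT''$ from above. Call a vector $\vx$ dominated if $\|\vx(k)\|\le4Ka_k$ for all $k$. For such a vector, $s_{\vx}(n)\le4K^2\sum_{j=0}^na_ja_{n-j}\le Ca_n$. Then \eqref{eq:T2bd} and the monotonicity of $\{a_k\}$ give $\|(\vx\vT'')(k)\|\le Ca_Na_{k-N}$ for $k\ge N$. If $N\ge L$ and $k>N+L$, the product $a_Na_{k-N}$ is one of the terms of the sum in \eqref{eq:middle}. We can therefore fix $L>J$ so that, for large $N$ and every dominated $\vx$,
\begin{equation}\label{eq:upper}
\|(\vx\vT'')(k)\|\le\eta a_k,\qquad k>N+L.
\end{equation}
For large $N$ we also have
\begin{equation}\label{eq:small}
\frac{\eps_N}{1-\eps_N}\|\vpi(k)\|\le\eta a_k,\qquad k\ge0.
\end{equation}
Since $\vpi$ is dominated, \eqref{eq:lower}--\eqref{eq:small} prove \eqref{eq:sign1}.

Finally, we prove \eqref{eq:sign2}. Write $\piN=\vx_1+\vx_2$, where
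\[
\vx_1(k)=\begin{cases}(\piN(k)-|\vrho(k)|)^+,&k\le N+L,\\ \piN(k)\wedge\vpi(k),&k>N+L.\end{cases}
\]
Then $\|\vx_2\|\le H_N+\|\vrho\|$. Take $N$ so large that $a_N\le2a_{N+L}$. For $k\le N+L$, \eqref{eq:id} gives $\|\vx_1(k)\|\le2\|\vpi(k)\|+Ka_N\le4Ka_k$. Thus $\vx_1$ is dominated. By \eqref{eq:idA},
\[
\piN-\vpi=\Big[\frac{\eps_N}{1-\eps_N}\vpi-\piN\vT'-\vx_1\vT''\Big]-\vx_2\vT''+\vrho.
\]
By \eqref{eq:lower}--\eqref{eq:small}, the bracket is nonpositive on all levels $k>N+L$. Hence
\[
H_N\le\|\vx_2\|\|\vT''\|+\|\vrho\|\le Ca_N(H_N+\|\vrho\|)+\|\vrho\|.
\]
As $H_N\le1$ and $a_N\to0$, this gives $H_N\le3\|\vrho\|$ for large $N$.
\end{proof}

We now prove \eqref{eq:main}. Fix $L$ as in Lemma~\ref{lem:sign}. By \eqref{eq:Tbd},
\[
\|(\piN\vT)(\ell)\|\le Ca_N\gamma^{(N-\ell)^+},\qquad
\sum_{k\le N+L}\|\vT(\ell,k)\|\le Ca_N\gamma^\ell.
\]
Since $Na_N\to0$, it follows that
\[
\sum_{k\le N+L}\|(\piN\vT^2)(k)\|\le Ca_N^2\sum_{\ell\ge0}\gamma^{\max(N,\ell)}\le CNa_N^2\gamma^N=o(\gamma^Na_N).
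\]
Combining this with \eqref{eq:half}, \eqref{eq:sign2} and \eqref{eq:idC}, we obtain
\[
\Delta_N=\frac2{1-\eps_N}\sum_{k\le N+L}\|(\eps_N\vpi(k)-(\vpi\vT)(k))^+\|+O(\gamma^Na_N).
\]
By \eqref{eq:sign1}, the first term on the right equals $E_N$. This proves (ii).

On level $0$, \eqref{eq:idA} gives $\piN(0)-\vpi(0)=d_N\vpi(0)+o(d_N)$. Thus $\Delta_N\ge d_N/C\ge a_N/C$ for large $N$. So $E_N/\Delta_N-1$ is $O(\gamma^N+d_N)$ in case (i) and $O(\gamma^N)$ in case (ii), which proves the last assertion. \qed

\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

We first localize the negative parts of $\vpi\vT$ and $\piN\vT$ near level $N$, and then prove the four assertions in order. We use the elementary identity
\begin{equation}\label{eq:elem}
(s-t)^+=s+t^--(s\wedge t^+),\qquad s\ge0,\quad t\in\mathbb R.
\end{equation}

For $\vx\ge\bm0$ we have $(\vx\vT)^-\le|\vx\vT''|$. Hence \eqref{eq:T2bd} gives $\kappa_N\le Ca_N$ and
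\begin{equation}\label{eq:tight}
\sum_{|k-N|>L}\|((\vpi\vT)(k))^-\|\le\sum_{|k-N|>L}\|(\vpi\vT'')(k)\|\le\zeta_La_N,
\end{equation}
where $\zeta_L=C\sum_{|m|>L}\sum_{i\ge0}\gamma^is_{\vpi}(m+i)$. This number does not depend on $N$, and it tends to zero as $L\to\infty$ because $s_{\vpi}$ is summable. By \eqref{eq:crude} and \eqref{eq:T2bd}, the bound \eqref{eq:tight} holds for $\piN$ with $\zeta_L+Cd_N$ in place of $\zeta_L$. On each of the remaining $2L+1$ levels, $\piN\vT$ and $\vpi\vT$ differ in norm by at most $Ca_Nd_N$, by \eqref{eq:Tbd} and \eqref{eq:crude}. Letting $N\to\infty$ and then $L\to\infty$, we get $\|(\piN\vT)^-\|=\kappa_N+o(a_N)$.

Applying \eqref{eq:half} and \eqref{eq:elem} to \eqref{eq:idB} now gives
\begin{equation}\label{eq:omega}
\tfrac12\Delta_N=\eps_N+\kappa_N-\omega_N+o(a_N),
\end{equation}
where $\omega_N=\|(\eps_N\piN)\wedge((1-\eps_N)(\piN\vT)^+)\|$. Let $0\le L\le N$. By \eqref{eq:Tbd}, we have $\sum_{k\le N-L}\|(\piN\vT)(k)\|\le Ca_N\gamma^L$. This yields the first of the following two relations, and summing \eqref{eq:id} over the states in levels $k\le N-L$ yields the second:
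\begin{gather}
0\le\omega_N\le Ca_N\gamma^L+\eps_N\ol\vpi^{(N)}(N-L)\ve,\label{eq:omegabd}\\
(1-\eps_N)\ol\vpi^{(N)}(N-L)\ve=\ol\vpi(N-L)\ve-\eps_N+O(a_N).\label{eq:tailN}
\end{gather}
Both hold uniformly in $L$.

\medskip\noindent\emph{Proof of (i).}
We have $\eps_N=d_N+O(d_N^2)$. Taking $L=\lfloor N/2\rfloor$ gives $\omega_N=o(d_N)$, and the first formula follows from \eqref{eq:omega}. Taking $L=0$ gives $\omega_N=O(a_N+d_N\ol\vpi(N)\ve)$. The left-hand side of \eqref{eq:tailN} is nonnegative, so $d_N=O(a_N+\ol\vpi(N)\ve)$. Hence $d_N^2$ obeys the same bound as $\omega_N$, and the second formula follows.

\medskip\noindent\emph{Proof of (ii).}
By Proposition~\ref{prop:known} and $\mathcal S\subset\mathcal L$, we have $\ol\vpi(N-L)\ve\sim d_N\sim\eps_N$ for each fixed $L$. Then \eqref{eq:omegabd} and \eqref{eq:tailN} give
\[
\limsup_{N\to\infty}\frac{\omega_N}{a_N+d_N^2}\le C\gamma^L.
\]
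Since $L$ is arbitrary, $\omega_N=o(a_N+d_N^2)$. Inserting this and $\eps_N=d_N-d_Nw_N+O(d_N^3)$ into \eqref{eq:omega} proves \eqref{eq:second}.

\medskip\noindent\emph{Proof of (iii).}
Take $L$ from Lemma~\ref{lem:sign}. By \eqref{eq:sign1}, the levels above $N+L$ contribute to neither $E_N$ nor $\kappa_N$. So \eqref{eq:elem} gives
\[
\tfrac12(1-\eps_N)E_N=\eps_N(1-\ol\vpi(N+L)\ve)+\kappa_N-\omega_N',
\]
where $\omega_N'=\sum_{k\le N+L}\|(\eps_N\vpi(k))\wedge((\vpi\vT)(k))^+\|$. By Lemma~\ref{lem:kesten}, \eqref{eq:Tbd} and the inequality $s\wedge t\le s^\theta t^{1-\theta}$,
\[
\omega_N'\le C\sum_{j=0}^{N+L}(d_Na_{N+L-j})^\theta(a_N\gamma^j)^{1-\theta}.
\]
Choose $b>1$ with $b^\theta\gamma^{1-\theta}<1$. Since $a_k/a_{k+1}\to1$, we have $a_{N+L-j}\le Cb^ja_N$. Hence $\omega_N'=O(a_Nd_N^\theta)$. Lemma~\ref{lem:kesten} also gives $\ol\vpi(N+L)\ve=\ol\vpi(N)\ve+O(a_N)$. Finally, $\eps_N/(1-\eps_N)=d_N/(1+w_N-d_N)$, $\eps_N\kappa_N=O(a_Nd_N)$ and $\gamma^N=o(d_N)$. Therefore \eqref{eq:third} follows from \eqref{eq:main}.

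\medskip\noindent\emph{Proof of (iv).}
Let $\bm C_0=\bm C_B$ and $\bm C_\ell=\bm C_A$ for $\ell\ge1$. By \eqref{eq:scalars}, $\sum_\ell\vpi(\ell)\bm C_\ell\ve=|\sigma|$. For $m\le0$, we have $\vL_\ell(N+m)=\bm W_\ell(N+1)\vG^{1-m}-\ol\vQ_\ell(N)\vG^{-m}$. Thus \eqref{eq:W} shows that, for every $m\in\mathbb Z$,
\[
\vL_\ell(N+m)/a_N\to\bm C_\ell\big(\ve\vg-1_{\{m\le0\}}\vG^{|m|}\big).
\]
These ratios are uniformly bounded by \eqref{eq:Lbd}. We may therefore apply dominated convergence, with the summable majorant $C\|\vpi(\ell)\|\|\vV(i)\|$, to obtain
\begin{align*}
\frac{(\vpi\vT)(N+m)}{a_N}
&=\sum_{\ell\ge0}\sum_{i=0}^{N+m-1}\vpi(\ell)\frac{\vL_\ell(N+m-\ell-i)}{a_N}\vV(i)\\
&\longrightarrow\vw-\sum_{\ell\ge0}\vpi(\ell)\bm C_\ell\vU(m-\ell).
\end{align*}
Together with \eqref{eq:tight}, this proves that $\kappa_N/a_N\to\kappa<\infty$. \qed

\section{Proof of Theorem~\ref{th:per}}\label{app:per}

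Here $\gamma=1$, so $\|\vrho\|\le Ca_N$. We estimate the positive part of \eqref{eq:idA} first above level $N$ and then on the remaining levels. Lemma~\ref{lem:mom} gives $\ol\vpi(N)\ve\le Cq_N/N$ and $D_N\le3q_N/N$, and we have $q_N\ge d_0$. Hence each of
\begin{equation}\label{eq:negl}
a_N,\qquad a_Nq_N,\qquad d_N\ol\vpi(N)\ve,\qquad D_N^2
\end{equation}
is $O(D_Nq_N/N)$.

By \eqref{eq:Lbd},
\[
\sum_{k>N}\|\vT''(\ell,k)\|\le Ca_N\sum_{j=1}^{N+\ell}\sum_{i>N-j}\|\vV(i)\|
\le Ca_N\Big(\ell+\sum_{i\ge0}(i\wedge N)\|\vV(i)\|\Big).
\]
Lemma~\ref{lem:mom} then gives $\sum_{k>N}\|(\piN\vT'')(k)\|\le Ca_Nq_N$. Since $\vT'\ge\vO$, \eqref{eq:idA} yields
\[
\sum_{k>N}\|(\piN(k)-\vpi(k))^+\|\le C\big(d_N\ol\vpi(N)\ve+a_Nq_N\big).
\]
The same bound on $\piN\vT''$, together with \eqref{eq:Tbd} and $q_N\le Nd_0$, shows that $\|\piN\vT\|\le CD_N$. Hence $\Delta_N\le CD_N$.

On the levels $k\le N$ we make three replacements in \eqref{eq:idA}. Replacing $\eps_N/(1-\eps_N)$ with $d_N$ costs $O(d_N^2)$ in norm. Replacing $\piN\vT$ with $\vpi\vT$ costs at most $CNa_N\Delta_N=O(D_N^2)$, by \eqref{eq:Tbd}. For $1\le j\le N$, we have $\vL_\ell(j-\ell)=\vL_\ell(N)\vG^{N+\ell-j}$, so
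\[
(\vpi\vT)(k)=-\bm u_N\vG^{N-k}\sum_{i=0}^{k-1}\vG^i\vV(i),\qquad1\le k\le N.
\]
As $\|\bm u_N\|\le Ca_N$, replacing the last sum with $\vU(0)$ costs at most
\[
Ca_N\sum_{k=1}^N\sum_{i\ge k}\|\vV(i)\|=O(a_Nq_N).
\]
All these errors are listed in \eqref{eq:negl}. Since $(\vpi\vT)(0)=\bm0$, formula \eqref{eq:per} follows from \eqref{eq:half}.

For the last assertion, apply \eqref{eq:elem} to each entry in \eqref{eq:per}. For every fixed $L$, the resulting minima sum to at most $CLa_N+d_N\ol\vpi(L)\ve$. Since $a_N\le D_N/N$ and $L$ is arbitrary, their sum is $o(D_N)$. The terms $d_N\vpi(k)\ve$, $0\le k\le N$, sum to $d_N+o(d_N)$, and the assertion follows. \qed

\end{document}
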